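# Sharp limits to the iterate convergence of descent methods under a growth condition, without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonzaga proved that strong descent sequences have finite length for convex functions that grow like a power $p$ of the distance to the solution set. We determine how much of this survives when convexity is replaced by $C^\infty$ smoothness. We construct a function of three variables with quartic growth, whose only stationary points form a plane of minimizers. For any bound on the step lengths, there is an open set from which no strong descent sequence respecting that bound converges to a minimizer. The example is minimal in three respects: bounded minimizing strong descent sequences with bounded step lengths converge if $p<4$, if there are at most two variables, or if the solution set has zero area. Their length is finite in the first two cases, and may be infinite in the third.

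## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a non-constant differentiable function with minimum value $0$, attained on a set $X^*\ne\emptyset$. The word *smooth* will mean of class $C^\infty$. Fix $\alpha\in(0,1)$.

**Definition 1.** An infinite sequence $x^{k+1}=x^k+d^k$ of non-stationary points is a *strong descent sequence* if
$$f(x^{k+1})\le f(x^k)-\alpha\|\nabla f(x^k)\|\,\|d^k\|\qquad\text{for all }k.\tag{1}$$
Its *step lengths* are $\lambda_k=\|d^k\|/\|\nabla f(x^k)\|$, and its *length* is $\sum_k\|d^k\|$. It is *minimizing* if $f(x^k)\to0$.

The basic example is steepest descent with Armijo backtracking from a fixed trial step, whose step lengths are bounded.

**(H1) Growth condition.** There are $\beta>0$, $p\ge1$ and $t_0>0$ such that
$$f(x)\ge\beta\,d(x,X^*)^p\qquad\text{whenever } f(x)\le t_0 .$$

Gonzaga [8] showed that for convex $f$ this condition forces finite length, whatever $p$, $n$ and $X^*$ may be. We ask how far convexity can be traded for smoothness.

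The limit is set by an explicit smooth function on $\mathbb R^3$ that satisfies (H1) with $p=4$ (Theorem 4). Its solution set is a plane, and it has no other stationary points. Given $\alpha$ and $\bar\lambda$, there is an open set of initial points from which *every* strong descent sequence with $\lambda_k\le\bar\lambda$ and $\sum\lambda_k=\infty$ is bounded, is minimizing, and accumulates on a whole circle.

We also prove that none of the parameters of this example can be lowered. Let $f$ be smooth and satisfy (H1), and let $(x^k)$ be a bounded minimizing strong descent sequence. Writing $\mathcal H^m$ for Hausdorff measure, we obtain the following.

| Further hypothesis | Step lengths | Conclusion | Proved in |
|---|---|---|---|
| $p<4$ | arbitrary | finite length | Theorem 1 |
| $n=2$ | bounded | finite length | Theorem 2 |
| $\mathcal H^1(X^*)=0$ | arbitrary | finite length | Theorem 3(i) |
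| $\mathcal H^2(X^*)=0$ | bounded | convergence | Theorem 3(ii) |

Section 4 shows that in the last row the length can be infinite, even when $X^*$ is a line. It also shows that in the second and fourth rows the bound on the step lengths cannot be dropped, and $C^\infty$ cannot be replaced by any fixed class $C^m$.

**Remark.** Without convexity, (H1) says nothing about stationary points at positive levels, which is why we consider minimizing sequences. If all stationary points are minimizers, nothing is lost: along a bounded non-minimizing sequence the gradient stays away from zero, and (1) gives finite length.

**Previous results.** For convex functions, growth conditions imply gradient inequalities of Łojasiewicz type [4, 5, 8]. Absil, Mahony and Andrews [1] showed that such inequalities make strong descent sequences converge, and applied this to analytic functions.

Smooth functions with a valley spiralling towards a circle go back to Curry [6]; see also [13] and [1]. Those examples are flat on the circle, meaning that all their derivatives vanish there. Lemma 2 below shows that (H1) forbids this. We use such a spiral as a *coefficient* of a quartic polynomial. Polynomials with flat coefficients are a classical source of examples in the theory of ideals of smooth functions [16].

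The closest positive result is due to Rebjock and Boumal [14]: for $C^2$ functions, quadratic growth is locally equivalent to the Polyak–Łojasiewicz inequality and to the Morse–Bott property. This covers the case $p=2$ of Theorem 1. On the negative side, Bolte, Nguyen, Peypouquet and Suter [5] observed that without convexity a power growth condition need not imply the Kurdyka–Łojasiewicz inequality. Josz and Ouyang [10] give semialgebraic examples in which the growth and gradient exponents do not match. To our knowledge, the convergence question for smooth functions with $p>2$ had not been settled.

We use the gradient inequality in the following local form.

**(H2) Łojasiewicz's condition at $z\in X^*$.** There are $c>0$ and $\mu\in(0,1)$ such that $\|\nabla f\|\ge cf^{1-\mu}$ near $z$.

The next lemma is the argument of [1]. From now on $f_k=f(x^k)$.

**Lemma 1.** *If (H2) holds at every minimizer, then every bounded minimizing strong descent sequence has finite length.*

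*Proof.* The accumulation points form a compact subset of $X^*$, so one pair $c,\mu$ serves at $x^k$ for all large $k$. By (1),
$$\alpha c\|d^k\|\le (f_k-f_{k+1})f_k^{\mu-1}\le\int_{f_{k+1}}^{f_k}t^{\mu-1}\,dt,$$
and the right side is summable. □

The first and third rows of the table will follow from Lemma 1. In the other two rows (H2) may be false (Example 2), and different arguments are needed.

## 2 Analysis of strong descent for smooth functions

We denote closed balls by $B(x,r)$ and Lebesgue measure by $|\cdot|$. The letter $C$ stands for constants that may change from line to line.

If $f$ is smooth and $(x^k)$ is bounded with $\lambda_k\le\bar\lambda$, then
$$\|\nabla f(y)\|\le\kappa\|\nabla f(x^k)\|\qquad\text{for } y\in[x^k,x^{k+1}].\tag{2}$$
Here $\kappa=1+L\bar\lambda$, where $L$ is a Lipschitz constant of $\nabla f$ on a ball containing the sequence.

### 2.1 Analysis based on the order of vanishing

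Condition (H1) compares $f$ with the distance to a set that could, a priori, be very dense. We first show that it nevertheless bounds the order of vanishing. The lemma is in the spirit of Thom's study of the zero sets of such functions [15].

**Lemma 2.** *Let $g\ge0$ be smooth near $0\in\mathbb R^m$, with zero set $Z\ni0$, and let $g(x)\ge\beta\,d(x,Z)^p$ near $0$. If all derivatives of $g$ of order at most $p$ vanish at $0$, then $g=0$ near $0$.*

*Proof.* Set $q=\lfloor p\rfloor+1$ and $\rho(x)=d(x,Z)$. By equivalence of norms and scaling, there is $C_0\ge1$ such that every polynomial $P$ of degree less than $q$ satisfies
$$\max_{B(x,2s)}\|\nabla P\|\le\frac{C_0}{s}\max_{B(x,s)}|P|\qquad\text{for all }x\text{ and all }s>0 .$$
Let $K=4C_0$. Since $g(x)=O(\|x\|^q)$ and $q>p$, we have $\rho(x)=o(\|x\|)$. Choose $R>0$ so that on $B(0,R)$ the hypotheses hold and $\rho(x)\le\|x\|/(2K)$.

Suppose that $\rho(a)>0$ for some $a$ with $\|a\|\le R/4$. Let $x$ maximize $\rho(\cdot)-\|\cdot-a\|/K$ on $B(0,R)$, and put $r=\rho(x)$. Comparison with $a$ gives $r>0$ and $\|x-a\|\le Kr\le\|x\|/2$. Hence
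$$\|x\|\le2\|a\|,\qquad Kr\le\|a\|,\qquad B(x,2Kr)\subset B(0,R).$$
By maximality, every $y\in B(x,Kr)$ satisfies $\rho(y)\le r+\|y-x\|/K\le2r$. Thus $y$ lies within $2r$ of a zero of $g$, and that zero belongs to $B(x,2Kr)$.

Let $P$ be the Taylor polynomial of $g$ at $x$ of degree $q-1$, and let $M=\max_{B(x,Kr)}|P|$. On $B(x,2Kr)$ we have $|g-P|\le Cr^q$, with $C$ independent of $a$. Comparing each $y$ with a nearby zero gives
$$M\le Cr^q+2r\,\frac{C_0M}{Kr}=Cr^q+\frac M2 .$$
Therefore $\beta r^p\le g(x)=P(x)\le2Cr^q$. As $0<r\le\|a\|$, this is impossible when $\|a\|$ is small. □

In particular, for a smooth $f$ satisfying (H1), the set where $f$ and all its derivatives vanish is both open and closed. Since $f$ is not constant,
$$\text{the Taylor series of $f$ is non-zero at every minimizer.}\tag{3}$$

**Theorem 1.** *Let $f$ be smooth and satisfy (H1) with $p<4$. Then (H2) holds with $\mu=1/2$ at every minimizer, and every bounded minimizing strong descent sequence has finite length.*

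*Proof.* Let $z\in X^*$, and let $m$ be the nullity of $\nabla^2f(z)$. The splitting lemma [9] gives smooth local coordinates $(u,v)\in\mathbb R^m\times\mathbb R^{n-m}$ centered at $z$ in which
$$f=g(u)+\|v\|^2,$$
where $g$ and its derivatives of order at most two vanish at $0$. Because $g\ge0$, its third derivatives vanish at $0$ too.

In these coordinates $X^*=\{g=0\}\times\{0\}$. The change of coordinates is locally bi-Lipschitz, so $g$ satisfies the growth hypothesis of Lemma 2. That lemma gives $g=0$ near $0$. Thus $f=\|v\|^2$ near $z$, which implies (H2) with $\mu=1/2$. Lemma 1 now applies. □

### 2.2 Analysis in the plane

For two variables we replace (H2) by an inequality that tolerates infinitely many critical values. The proof follows the points of least slope on the level curves, as in D'Acunto and Kurdyka [7] and in [4]. It also uses the fact that a non-flat function has a zero set of locally finite length. This is due to Bär [2], and we include the short argument.

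**Lemma 3.** *Let $f$ be smooth on $\mathbb R^2$, and suppose that some derivative of $f$ of positive order is non-zero at $z$. Then there are a closed disc $D$ centered at $z$ and an integrable function $h:\mathbb R\to[0,\infty]$ such that*
$$h(f(x))\ge1/\|\nabla f(x)\|\qquad\text{for all }x\in D,$$
*where $1/0=\infty$.*

*Proof.* For a positive weight $w$, define $G_w=\det\big(\nabla f,\nabla(w\|\nabla f\|^2)\big)$. Then
$$G_w/w-G_1=\|\nabla f\|^2\det(\nabla f,\nabla\log w).$$
For $w=e^{x_1}$ and $w=e^{x_2}$, the right side equals $-\|\nabla f\|^2\partial_2f$ and $\|\nabla f\|^2\partial_1f$ respectively. At least one of these has a non-zero Taylor series at $z$. Hence, for some $w\in\{1,e^{x_1},e^{x_2}\}$, the function $G=G_w$ has a non-zero Taylor series at $z$.

Let $q\ge0$ be the degree of its lowest homogeneous part, and choose an orthonormal basis $v_1,v_2$ at whose vectors this part is non-zero. Take $D$ so small that $\partial_{v_1}^qG$ and $\partial_{v_2}^qG$ have no zeros in $D$.

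The set $Z=\{x\in D\mid G(x)=0\}$ is covered by the one-dimensional manifolds
$$\{\partial_{v_1}^jG=0,\ \partial_{v_1}^{j+1}G\ne0\},\qquad 0\le j<q.$$
By Rolle's theorem, a line parallel to $v_1$ or $v_2$ meets $Z$ in at most $q$ points. The area formula for the two coordinate projections gives $\mathcal H^1(Z)\le2q\operatorname{diam}D$. Thus $\Gamma=Z\cup\partial D$ is rectifiable and has finite length.

Put $h(t)=\infty$ at the critical values of $f$, which form a null set by Sard's theorem. For other $t$, put
$$h(t)=C_1\sum_{y\in\Gamma,\ f(y)=t}\frac1{\|\nabla f(y)\|},\qquad C_1=\Big(\frac{\max_Dw}{\min_Dw}\Big)^{1/2}.$$
The derivative of $f$ along $\Gamma$ is at most $\|\nabla f\|$ in absolute value, so the area formula gives $\int h\le C_1\mathcal H^1(\Gamma)$.

Finally, let $x\in D$ with $t=f(x)$ a regular value, and let $y$ minimize $w\|\nabla f\|^2$ on $D\cap\{f=t\}$. Either $y\in\partial D$, or $G(y)=0$ by Lagrange's rule. Hence $y\in\Gamma$, and
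$$1/\|\nabla f(x)\|\le C_1/\|\nabla f(y)\|\le h(t).\qquad\square$$

**Theorem 2.** *Let $f$ be smooth on $\mathbb R^2$ and satisfy (H1), with any $p$. Then every bounded minimizing strong descent sequence with bounded step lengths has finite length.*

*Proof.* By (3), Lemma 3 applies at each accumulation point. Cover the accumulation points by the interiors of finitely many of the resulting discs, and let $h$ be the sum of the corresponding functions.

Since $\|d^k\|\le\bar\lambda\|\nabla f(x^k)\|\to0$, the segment $[x^k,x^{k+1}]$ lies in the union of the discs for large $k$. On this segment $f$ takes every value in $[f_{k+1},f_k]$. By (2), $h\ge1/(\kappa\|\nabla f(x^k)\|)$ on that interval. Then (1) gives
$$\alpha\|d^k\|\le\kappa\int_{f_{k+1}}^{f_k}h(t)\,dt,$$
which is summable. □

### 2.3 Analysis based on the size of the solution set

We now allow any $n$ and $p$. The plan is to show that when $X^*$ has zero area, the restriction of $f$ to almost every hyperplane $\{x_i=a\}$ satisfies (H2). A non-convergent sequence would have to cross such hyperplanes infinitely often, and this will lead to a contradiction.

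Define
$$A(t,R)=\{x\in[-R,R]^n\mid f(x)\le t\}.$$
The first lemma turns a qualitative hypothesis on $X^*$ into a power estimate. It combines (H1) with Yomdin's method of piecewise Taylor approximation [17].

**Lemma 4.** *Let $f$ be smooth and satisfy (H1). Let $\pi$ be the projection onto $m\in\{1,2\}$ of the coordinates, and assume that $|\pi(X^*)|=0$. Then for every $R_0>0$,*
$$|\pi A(t,R_0)|=O\big(t^{1/(2p)}\big)\qquad\text{as }t\downarrow0 .$$

*Proof.* Fix an integer $q\ge4np$. Let $t$ be small, put $\varepsilon=(t/\beta)^{1/p}$, and let $R_0\le R\le R+\varepsilon\le R_0+1$. The constants below do not depend on $t$ or $R$.

Divide $[-R-\varepsilon,R+\varepsilon]^n$ into at most $Ct^{-2n/q}$ closed cubes $J$, on each of which a Taylor polynomial $P_J$ of degree $q-1$ satisfies $|f-P_J|\le t^2/2$. The set
$$\Sigma=\bigcup_J\{x\in J\mid P_J(x)\le t^2/2\}$$
satisfies $A(0,R+\varepsilon)\subset\Sigma\subset A(t^2,R+\varepsilon)$. By (H1), each point of $A(t,R)$ is within $\varepsilon$ of a minimizer, so
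$$\pi A(t,R)\subset\pi\Sigma+[-\varepsilon,\varepsilon]^m .\tag{4}$$

The number of components of a subset of $\mathbb R^n$ defined by non-strict polynomial inequalities is bounded in terms of $n$ and the sum of the degrees [12]. Hence $\Sigma$, and its intersection with any hyperplane or closed slab, has at most $\nu=Ct^{-2n/q}$ components.

If $m=1$, the set $\pi\Sigma$ is a union of at most $\nu$ intervals, so the thickening in (4) adds at most $2\varepsilon\nu$ to its measure.

If $m=2$, we thicken in one coordinate at a time. Each horizontal section of $\pi\Sigma$ is the image of a hyperplane section of $\Sigma$. Each vertical section of $\pi\Sigma+([-\varepsilon,\varepsilon]\times\{0\})$ is the image of the part of $\Sigma$ in a slab. All these sections are unions of at most $\nu$ intervals, so by Fubini's theorem each thickening adds at most $C\varepsilon\nu$ to the area.

Since $\varepsilon\nu\le Ct^{1/(2p)}$, in both cases
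$$|\pi A(t,R)|\le|\pi A(t^2,R+\varepsilon)|+Ct^{1/(2p)} .$$
Iterate this inequality along $t_i=t^{2^i}$, starting from $R=R_0$. This is allowed when $t$ is so small that $\sum_i(t_i/\beta)^{1/p}\le1$. For every $j$ we obtain
$$|\pi A(t,R_0)|\le|\pi A(t_j,R_0+1)|+C\sum_{i\ge0}t_i^{1/(2p)} .$$
The compact sets $\pi A(t_j,R_0+1)$ decrease to the null set $\pi A(0,R_0+1)$, and the sum is $O(t^{1/(2p)})$. □

The next lemma is a consequence of two classical facts about polynomials.

**Lemma 5.** *Let $g\ge0$ be smooth near $0\in\mathbb R^m$, with $g(0)=0$. Suppose that $g$ does not satisfy (H2) at $0$. Then for every integer $N\ge1$ and all sufficiently small $r>0$, there is a continuous path in $B(0,r)\cap\{g\le r^N\}$ from $0$ to a point of norm $r$.*

*Proof.* Suppose first that $g(x)\ge\|x\|^q$ near $0$ for some integer $q\ge1$. Let $P$ be the Taylor polynomial of degree $q$. Near $0$ we have $P\ge g/2$ and $\|\nabla g-\nabla P\|\le C\|x\|^q\le Cg$. Łojasiewicz's inequality for polynomials [11] gives $\|\nabla P\|\ge c|P|^{1-\mu}$ near $0$, for some $c>0$ and $\mu\in(0,1)$. Thus
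$$\|\nabla g\|\ge c(g/2)^{1-\mu}-Cg,$$
which implies (H2), contrary to the hypothesis.

Consequently there are non-zero points arbitrarily close to $0$ with $g(x)<\|x\|^{N+1}$. Now let $P$ be the Taylor polynomial of degree $N$. The origin lies in the closure of the semialgebraic set
$$\{x\ne0\mid P(x)<\|x\|^N/2\}.$$
By the curve selection lemma [3], there is a continuous path that starts at $0$ and afterwards lies in this set. For small $r$, stop the path when it first reaches norm $r$. Along it, $g\le r^N/2+Cr^{N+1}\le r^N$. □

**Lemma 6.** *Let $n\ge2$, let $f$ be smooth and satisfy (H1), and let $\mathcal H^2(X^*)=0$. Then for almost every $a\in\mathbb R$, the restriction of $f$ to $H_a=\{x\mid x_1=a\}$ satisfies (H2) at each of its zeros.*

*Proof.* Fix $R>0$, and let $E$ be the set of $a$ for which the assertion fails at some zero in $[-R,R]^n$. It suffices to show that $E$ is null.

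Fix an integer $N>2p$, write $\pi_j(x)=(x_1,x_j)$, and define
$$\ell_r(a)=\sum_{j=2}^n\big|\{b\in\mathbb R\mid(a,b)\in\pi_jA(r^N,R+1)\}\big| .$$
By Fubini's theorem and Lemma 4,
$$\int\ell_r(a)\,da=O(r^{N/(2p)})=o(r).$$

If $a\in E$ and $r$ is small enough, Lemma 5 gives a path in $H_a\cap A(r^N,R+1)$ whose endpoints are at distance $r$. Its projections onto the axes $2,\dots,n$ are intervals of total length at least $r$. Hence $\liminf_{r\downarrow0}\ell_r(a)/r\ge1$ on $E$. By Fatou's lemma, applied along a sequence $r\downarrow0$, the set $E$ is null. □

**Theorem 3.** *Let $f$ be smooth on $\mathbb R^n$ and satisfy (H1), with any $p$. Let $(x^k)$ be a bounded minimizing strong descent sequence.*

*(i) If $\mathcal H^1(X^*)=0$, and in particular if $n=1$, then the sequence has finite length.*

*(ii) If $\mathcal H^2(X^*)=0$ and the step lengths are bounded, then the sequence converges.*

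*Proof.* (i) When $n=1$, the minimizers are isolated by (3), so $\mathcal H^1(X^*)=0$.

Suppose that (H2) fails at some minimizer. Fix $N>2p$ and a large $R$. By Lemma 5, the projections of $A(r^N,R)$ onto the $n$ axes have total measure at least $r$ for all small $r$. Lemma 4 says that this total is $o(r)$, a contradiction. So (H2) holds at every minimizer, and Lemma 1 applies.

(ii) By (i) we may assume that $n\ge2$. After discarding finitely many terms, $f_k<e^{-2}$ for all $k$. Call the step $k$ *steep* if
$$\|\nabla f(x^k)\|\ge f_k\log^2f_k .$$
The function $t\log^2t$ increases on $(0,e^{-2})$. So, by (1), a steep step satisfies
$$\alpha\|d^k\|\le\int_{f_{k+1}}^{f_k}\frac{dt}{t\log^2t}.$$
The steep steps therefore have finite total length. By the Borel–Cantelli lemma, almost every hyperplane $H_a$ meets only finitely many of the corresponding segments $[x^k,x^{k+1}]$.

Suppose that some coordinate, say the first, does not converge. Choose $a$ strictly between $\liminf x_1^k$ and $\limsup x_1^k$, such that $H_a$ meets only finitely many steep segments and the conclusion of Lemma 6 holds for $a$.

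For infinitely many non-steep steps there is then a point $y^k\in[x^k,x^{k+1}]\cap H_a$. By (2),
$$\|\nabla f(y^k)\|\le\kappa f_k\log^2f_k,\qquad |f(y^k)-f_k|\le\kappa\bar\lambda\,\|\nabla f(x^k)\|^2=o(f_k).$$
A subsequence of $(y^k)$ converges to a zero of $f$ in $H_a$. The gradient of the restriction to $H_a$ is no longer than $\nabla f$, so (H2) for the restriction gives
$$c\,(f_k/2)^{1-\mu}\le\|\nabla f(y^k)\|\le\kappa f_k\log^2f_k$$
for infinitely many $k$. This is impossible, because $f_k>0$ and $f_k\to0$. □

## 3 Strong descent in a spiral valley

We now construct the main example. We first show that a thin valley traps all strong descent sequences with bounded step lengths. On its walls the slope is so large that (1) forces the iterates to lose height faster than the floor of the valley does.

Let $\Omega\subset\mathbb R^{n-1}$ be an open ball, and let $U$ be smooth and strongly convex on a neighborhood of $\overline\Omega$, with minimum value $0$ at the center. Let $\Psi$ be a diffeomorphism from $(\theta_0,\infty)\times\Omega$ onto a bounded open set $T\subset\mathbb R^n$. We regard its arguments $(\theta,u)$ as functions on $T$.

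**Lemma 7.** *Let $f\ge0$, and assume that on $T$*
$$f=c_0\exp(-c\theta+U(u)),\qquad\text{with } c_0>0,\ c>2,\tag{5}$$
$$\|\nabla\theta\|\le1,\qquad\|Du\|\le Ce^{\theta},\qquad\lim_{\theta\to\infty}\ \sup_{u\in\Omega}\|\partial_u\Psi(\theta,u)\|=0 .\tag{6}$$
*Given $\alpha\in(0,1)$ and $\bar\lambda>0$, there is a set $W\subset T$ with non-empty interior such that every strong descent sequence with $x^0\in W$ and $\lambda_k\le\bar\lambda$ has the following properties.*

*(i) It stays in $W$.*

*(ii) If $\sum\lambda_k=\infty$, then it is minimizing.*

*(iii) If it is minimizing, then $\theta(x^k)\to\infty$ and $\theta(x^{k+1})-\theta(x^k)\to0$.*

*Proof.* Let $\varrho$ be the radius of $\Omega$. Choose $\varepsilon>0$ so that $\{U\le2\varepsilon\}$ lies in the concentric ball of radius $\varrho/2$. Write $U(x)$ for $U(u(x))$. For a large number $\theta_1$, define
$$W=\{x\in T\mid U(x)\le2\varepsilon,\ f(x)\le c_0e^{-c\theta_1}\}.$$
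This set has non-empty interior, and $\theta\ge\theta_1$ on it.

(i) Let $x\in W$, and let $x^+=x+d$ be the next iterate. By (5) and (6),
$$\|d\|\le\bar\lambda\|\nabla f(x)\|\le Ce^{(1-c)\theta(x)}.\tag{7}$$
Consider the compact neighborhood of $x$ in $T$ given by $|\theta-\theta(x)|\le1$ and $\|u-u(x)\|\le\varrho/4$. As long as the segment from $x$ to $x^+$ stays in it, $\theta$ changes by at most $\|d\|$, and $u$ changes by at most $Ce^{(2-c)\theta(x)}$. Since $c>2$, for large $\theta_1$ the segment cannot reach the boundary of this neighborhood. Hence $x^+\in T$ and
$$|\theta(x^+)-\theta(x)|\le\|d\| .\tag{8}$$

From (5), (8), (1) and the inequality $\log s\le s-1$, we obtain
$$U(x^+)-U(x)=\log\frac{f(x^+)}{f(x)}+c\big(\theta(x^+)-\theta(x)\big)\le\Big(c-\alpha\frac{\|\nabla f(x)\|}{f(x)}\Big)\|d\| .\tag{9}$$

If $U(x)\le\varepsilon$, then (7) and (9) give $U(x^+)\le\varepsilon+c\|d\|\le2\varepsilon$ for large $\theta_1$.

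If $\varepsilon\le U(x)\le2\varepsilon$, then $\|\nabla_uU\|$ is bounded below by a positive constant. The chain rule gives
$$\nabla_uU=(\partial_u\Psi)^T\,\nabla f/f .$$
By the last condition in (6), $\|\nabla f(x)\|/f(x)\ge c/\alpha$ for large $\theta_1$. Then (9) gives $U(x^+)\le U(x)$.

The requirements on $\theta_1$ do not depend on $x$. Since $f(x^+)\le f(x)$, in both cases $x^+\in W$.

(ii) If $f_k$ does not tend to $0$, then $\theta(x^k)$ is bounded, and the sequence stays in a compact subset of $T$. By (5), $f$ has no stationary point in $T$, so $\|\nabla f(x^k)\|$ is bounded away from zero. But (1) gives $\alpha\sum\lambda_k\|\nabla f(x^k)\|^2\le f_0$. Hence $\sum\lambda_k<\infty$.

(iii) This follows from (5), (7) and (8). □

**The construction.** Let $(r,\theta)$ be polar coordinates of $\xi\in\mathbb R^2$. For $r>1$ put $\tau=1/(r-1)$, and define
$$\phi(\xi)=\begin{cases}\exp\big(-\tau-2\cos(\tau-\theta)\big),&r>1,\\[2pt]0,&r\le1.\end{cases}$$
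As $r\downarrow1$, each derivative of $\phi$ is bounded by a constant times a power of $\tau$ times $e^{-\tau}$. Hence $\phi$ is smooth. Moreover $\nabla\phi\ne0$ for $r>1$, because $(\partial_\tau+\partial_\theta)\log\phi=-1$.

Consider the quartic form
$$Q(y,s)=3y^4-20y^3s+36y^2s^2=\tfrac29y^4+y^2\big(6s-\tfrac53y\big)^2 .\tag{10}$$
It satisfies
$$\partial_yQ=12y(y-2s)(y-3s),\qquad Q(3s,s)=27s^4,\qquad\partial_sQ(3s,s)=108s^3,\tag{11}$$
where $\partial_sQ$ is the partial derivative in the second argument. For $s>0$, the function $Q(\cdot,s)$ has its global minimum at $0$ and a second well at $3s$. Define
$$f(\xi,y)=Q(y,\phi(\xi)),\qquad(\xi,y)\in\mathbb R^2\times\mathbb R .\tag{12}$$

**Theorem 4.** *The function (12) is smooth, its solution set is the plane $X^*=\{y=0\}$, it has no other stationary points, and*
$$f(x)\ge\tfrac29\,d(x,X^*)^4\qquad\text{for all }x\in\mathbb R^3 .$$
*For every $\alpha\in(0,1)$ and $\bar\lambda>0$, there is a non-empty open set of initial points from which no strong descent sequence with $\lambda_k\le\bar\lambda$ converges to a minimizer. All these sequences are bounded. Those with $\sum\lambda_k=\infty$ are minimizing, and their set of accumulation points is the circle $\{\|\xi\|=1,\ y=0\}$.*

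*Proof.* The solution set and the growth estimate follow from (10). At a stationary point, $\partial_yQ=0$ and $(\partial_sQ)\nabla\phi=0$. The second equation gives $\partial_sQ=0$ or $\phi=0$. Euler's identity $4Q=y\,\partial_yQ+s\,\partial_sQ$ then shows that $f=0$.

To apply Lemma 7, put
$$w=\tau-\theta,\qquad t=y/\phi,\qquad V(w)=-w-2\cos w .$$
Then $\phi=e^{-\theta+V(w)}$ and
$$f=\exp\big(-4\theta+4V(w)+\log Q(t,1)\big).$$
The function $4V(w)+\log Q(t,1)$ has a stationary point with positive definite Hessian at $(\pi/6,3)$. Let $\Omega$ be a small disc around this point, let $u=(w,t)$, and let $U$ be this function minus its value at the center.

For $\theta$ in a half-line $(\theta_0,\infty)$ with $\theta_0$ large, define
$$\Psi(\theta,w,t)=\Big(\big(1+\tfrac1{\theta+w}\big)(\cos\theta,\sin\theta),\ te^{-\theta+V(w)}\Big).$$
This is a local diffeomorphism with bounded image. It is injective because $w$ ranges over an interval shorter than $2\pi$.

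Condition (5) holds with $c=4$. For (6), we have
$$\|\nabla\theta\|=1/r\le1,\qquad\|\nabla w\|\le\tau^2+1,\qquad\|\nabla t\|\le1/\phi+|t|\,\|\nabla\log\phi\|\le Ce^\theta,$$
and $\|\partial_u\Psi\|=O(\theta^{-2})$. So Lemma 7 applies, and we take the interior of $W$ as the set of initial points.

By parts (i) and (ii) of that lemma, the sequences are bounded, and they are minimizing when $\sum\lambda_k=\infty$. Finally, $\Psi(\theta,u)-(\cos\theta,\sin\theta,0)\to0$ uniformly in $u$ as $\theta\to\infty$. By part (iii), the accumulation points of each minimizing sequence form exactly the circle. In particular, none of the sequences converges to a minimizer. □

The theorem applies to steepest descent with Armijo backtracking from the trial step $\bar\lambda$. Its iterates stay in a bounded set, so its step lengths are bounded away from zero and $\sum\lambda_k=\infty$.

## 4 Examples

Three more examples show that the remaining restrictions in Section 2 are needed.

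The first two use a smooth staircase. Let $I_j=[4^{-j},2\cdot4^{-j}]$ for $j\ge1$. Choose a smooth function $\varphi_0$ on $\mathbb R$ with $\varphi_0(0)=0$, whose derivative is non-negative and vanishes exactly on the closed set $(-\infty,0]\cup\bigcup_jI_j$. Then $\varphi_0(s)>0$ for $s>0$.

**Example 1 (convergence with infinite length).** *For $(n,p)=(3,6)$, and also for $(n,p)=(4,4)$, there is a smooth function satisfying (H1), whose solution set is a line, with the following property. For every $\alpha\in(0,1)$, some strong descent sequence with $\lambda_k\le1$ converges to a minimizer and has infinite length.*

*Proof.* We build a valley that winds many times around the line over each $I_j$.

Choose $\Theta\in C^\infty(0,\infty)$ with $\Theta'$ supported in the interiors of the $I_j$ and $\int_{I_j}\varphi_0|\Theta'|\ge1$ for all $j$. Put $e=(\cos\Theta,\sin\Theta)$ and $e^\perp=(-\sin\Theta,\cos\Theta)$. Let $\chi_j:\mathbb R\to[0,1]$ be smooth functions with disjoint compact supports in $(0,1)$, such that $\chi_j=1$ on $I_j$.

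Given numbers $0<\delta_j\le2^{-j}$, define
$$\varphi(s)=\varphi_0(s)+\sum_j\delta_j\int_0^s\chi_j,\qquad v=\varphi\,\Theta',\qquad b=\frac{\varphi'v}{1+v^2}\,e^\perp,$$
with $b(s)=0$ for $s\le0$.

On $I_j$ the function $\varphi$ is affine with slope $\delta_j$, and it is bounded by $\varphi_0(1)+1$. Hence $\|b\|_{C^j(I_j)}\le C_j\delta_j$, where $C_j$ does not depend on any of the $\delta_i$. Also, $b$ vanishes outside the $I_j$ and near their endpoints. Choose $\delta_j$ so that
$$\delta_j\big(C_j+\|\chi_j\|_{C^j}\big)\le2^{-j}.$$
Then $\varphi$ and $b$ are smooth on $\mathbb R$, and $\varphi'>0$ on $(0,\infty)$.

For $(s,z)\in\mathbb R\times\mathbb R^2$, put $\psi(s,z)=\varphi(s)+b(s)^Tz$ and
$$f(s,z)=\|z\|^2\big(4\|z\|^4-9\|z\|^2\psi^2+6\psi^4\big)\ \ge\ \tfrac58\|z\|^6 .$$
Thus $X^*=\{z=0\}$, and (H1) holds with $p=6$.

Consider the curve $\gamma(s)=(s,\varphi(s)e(s))$ for $s>0$. On it, $\|z\|=\psi=\varphi$. The partial derivative of the above polynomial with respect to $\|z\|^2$ is $6(2\|z\|^2-\psi^2)(\|z\|^2-\psi^2)$, which vanishes on the curve. Hence $\nabla f=6\varphi^5\nabla\psi$ there.

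Differentiating $b^Te=0$ gives $b'^Te=-\Theta'\,b^Te^\perp$. It follows that
$$\nabla f(\gamma(s))=\frac{6\varphi^5\varphi'}{1+v^2}\,(1,ve^\perp),\qquad\gamma'(s)=(1,ve^\perp)+(0,\varphi'e).$$
The angle between these two non-zero vectors has tangent at most $\varphi'(s)$, which tends to $0$ with $s$. The curve tends to the origin, and its length over each $I_j$ is at least $\int_{I_j}|v|\ge1$.

Choose $s_0>0$ so that the cosine of the angle is at least $(1+\alpha)/2$ on $(0,s_0]$. Subdivide each compact interval $[2^{-i-1}s_0,2^{-i}s_0]$, $i\ge0$. If the subdivision is fine enough, the chords of $\gamma$, traversed with $s$ decreasing, satisfy (1) with $\lambda_k\le1$, and their total length is at least half that of the arc. Concatenating them gives the required sequence.

For $(n,p)=(4,4)$, use
$$f(s,z,y)=Q(y,\psi(s,z))+(9\|z\|^2-y^2)^2 .$$
By (10), $f\ge\frac29y^4+(9\|z\|^2-y^2)^2$, a positive definite quartic form in $(z,y)$. So $X^*=\{z=0,\ y=0\}$, and (H1) holds with $p=4$. Along the curve $(\gamma(s),3\varphi(s))$, (11) gives $\nabla f=108\varphi^3(\nabla\psi,0)$. The angle between the gradient and the velocity has tangent at most $\sqrt{10}\,\varphi'$, and the same discretization applies. □

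We do not know whether a line of minimizers in $\mathbb R^3$ allows such an example with $4\le p<6$.

**Example 2 (unbounded step lengths).** *There is a smooth function on $\mathbb R^2$ satisfying (H1) with $p=4$, whose solution set is a line, with a bounded minimizing strong descent sequence that does not converge.*

*Proof.* Let $\psi(s)=\varphi_0(1-s^2)$ and $f(s,y)=Q(y,\psi(s))$. By (10), $X^*=\{y=0\}$ and $f\ge\frac29y^4$.

Choose $s_k\in(-1,1)$ of alternating signs, with $1-s_k^2$ just outside an interval $I_{j_k}$, where $j_k$ increases rapidly. Since $\varphi_0'$ vanishes at the endpoints of the $I_j$, we can arrange that
$$(-1)^ks_k\to1,\qquad \psi(s_0)\le\tfrac13,\qquad\psi(s_{k+1})\le\tfrac12\psi(s_k),\qquad0<|\psi'(s_k)|\le\tfrac1{16}\psi(s_k).$$

Put $x^k=(s_k,3\psi(s_k))$. By (11), $f_k=27\psi(s_k)^4$ and $0<\|\nabla f(x^k)\|\le f_k/4$. Also $\|d^k\|\le3$ and $f_k-f_{k+1}\ge\frac{15}{16}f_k$. So (1) holds for every $\alpha\in(0,1)$, and the sequence accumulates at both points $(\pm1,0)$. □

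For this function, the points $(s,3\psi(s))$ with $1-s^2\in I_j$ are non-optimal stationary points, and they accumulate at minimizers. Thus (H2) fails, although the function satisfies the hypotheses of Theorems 2 and 3(ii).

**Example 3 (finite smoothness).** *For every $p>2$ there is a function on $\mathbb R^2$, of class $C^m$ for all integers $m<p$, which satisfies (H1) with exponent $p$ and has the unit circle as solution set, with the following property. For every $\alpha$ and $\bar\lambda$, all strong descent sequences with $\lambda_k\le\bar\lambda$ and $\sum\lambda_k=\infty$ that start in a suitable non-empty open set are bounded, are minimizing, and accumulate on the whole circle.*

*Proof.* In polar coordinates, put $\tau=-\log(r-1)$ for $r>1$, and define
$$f=\begin{cases}(r-1)^p\exp\big(-2p\cos(\tau-\theta)\big),&r>1,\\[2pt](1-r^2)^p,&r\le1.\end{cases}$$
Then $f\ge e^{-2p}|r-1|^p$. Near the circle, the derivatives of order $m$ are $O(|r-1|^{p-m})$, so $f\in C^m$ for $m<p$.

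With $w=\tau-\theta$, we have $f=\exp(-p\theta+pV(w))$ for $r>1$. Let $w$ range over a small interval centered at $\pi/6$, and put
$$\Psi(\theta,w)=(1+e^{-\theta-w})(\cos\theta,\sin\theta).$$
Then $\|\nabla\theta\|\le1$, $\|\nabla w\|\le e^\tau+1$ and $\|\partial_w\Psi\|=e^{-\tau}$. Lemma 7 applies with $c=p$, and the conclusion follows as in Theorem 4. □

**The exact range of dimensions and exponents.** The results combine into a complete answer in terms of $n$ and $p$.

**Corollary 1.** *Fix $n\ge1$, $p\ge1$ and $\alpha\in(0,1)$. Consider all bounded minimizing strong descent sequences of all smooth functions on $\mathbb R^n$ satisfying (H1) with exponent $p$.*

*(i) They all converge if and only if $p<4$ or $n=1$.*

*(ii) Those with bounded step lengths all converge if and only if $p<4$ or $n\le2$.*

*Both statements remain true with "have finite length" in place of "converge".*

*Proof.* Theorems 1, 2 and 3(i) give finite length in the stated ranges. Example 2 and Theorem 4 give non-convergent sequences for $p=4$, with $n=2$ and $n=3$ respectively. In both examples $d(x,X^*)$ is bounded on sublevel sets, so (H1) also holds for every $p>4$. Adding variables on which $f$ does not depend gives the examples in higher dimensions. □
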